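# A $\kappa^{-1/4}$ THRESHOLD FOR NEWTON'S METHOD WITH A COORDINATEWISE SIGN TEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the second algorithm of Lam and McPherson, which discards every component of the Newton step that points uphill and gives each remaining component its own step factor. We ask how far a better choice of these factors can improve the algorithm. The systems considered are square, with Jacobian everywhere within relative distance $\rho$ of a fixed matrix $A$, and $A^TA$ has condition number at most $\kappa$. No bound on second derivatives is assumed. On such systems Newton's method multiplies the residual norm by at most $2\rho/(1-\rho)$ at every step.

With the sign test there is a threshold at $\rho\asymp\kappa^{-1/4}$. If $\rho\le\kappa^{-1/4}/10$, the best step factors, which may be negative and may depend on the solution, halve the squared residual in $O(\sqrt\kappa)$ descending steps, and this order is optimal. If $43\kappa^{-1/4}\le\rho<1$, no choice of descending steps admits any iteration bound, already for smooth systems in six unknowns. With a larger absolute constant in place of 43, a number of steps proportional to the dimension is needed even if the residual may increase. When the factors minimize the residual at each step, as Lam and McPherson propose, the threshold falls to $(1+o(1))\kappa^{-1/2}$.

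## I. INTRODUCTION

Let $f:R^n\to R^n$ be a $C^1$ map with nonsingular Jacobian $J(x)$, and suppose that a solution of

$$f(x)=0 \tag{1}$$

is sought. Write

$$e(x)\triangleq\|f(x)\|^2,\qquad g(x)\triangleq\tfrac12\nabla e(x)=J^T(x)f(x),\qquad p(x)\triangleq-J^{-1}(x)f(x).$$

Call the $i$th coordinate *active* at $x$ if $p_i(x)g_i(x)<0$, and let $\mathcal I(x)$ be the set of active coordinates. Since $-p^Tg=e$, this set is empty only at a solution. For square systems and the weight $R=I$, Algorithm 2 of Lam and McPherson [1] is the iteration

$$x^{k+1}=x^k+S^kp(x^k),\qquad S^k\text{ diagonal},\qquad S^k_{ii}=0\ \text{ for } i\notin\mathcal I(x^k). \tag{2}$$

The other diagonal entries are arbitrary real numbers. Thus $x^{k+1}$ may be any point which agrees with $x^k$ outside $\mathcal I(x^k)$.

We call any sequence satisfying (2) a *run*. Two ways of choosing $S^k$ are given in [1, (68), (69)]. A run is *descending* if $e(x^{k+1})<e(x^k)$ until a solution is reached. It is *exact* if each $S^k$ minimizes $e(x^{k+1})$. In the example computed in [1], a descending run reaches a smaller error in six steps than the damped iteration without the sign test reaches in ten. No rate of convergence is proved there for (2).

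We examine (2) on systems which are easy for the other methods of [1]. For $\kappa\ge1$ and $0\le\rho<1$, let $\mathcal F_n(\kappa,\rho)$ be the set of $C^1$ maps $f$ for which some nonsingular matrix $A$ satisfies

$$\operatorname{cond}(A^TA)\le\kappa,\qquad \|J(x)A^{-1}-I\|\le\rho\quad\text{for all }x\in R^n. \tag{3}$$

On this class Newton's method, and also its version with a frozen Jacobian [1, (70)], multiplies $\|f\|$ by at most $2\rho/(1-\rho)$ per step, whatever $n$ and $\kappa$ may be.

Let $T(\kappa,\rho)$ be the least $k$ such that, for every $n$, every $f\in\mathcal F_n(\kappa,\rho)$ and every $x^0$, *some* descending run has $e(x^k)\le e(x^0)/2$. Put $T=\infty$ if there is no such $k$. A lower bound on $T$ applies to every rule for choosing descending steps, even one that knows $f$ completely. Our main result is

$$
\begin{aligned}
\tfrac16(\sqrt\kappa-1)\le T(\kappa,\rho)&\le7\sqrt\kappa &&\text{if }\ \rho\le\tfrac1{10}\kappa^{-1/4},\\
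T(\kappa,\rho)&=\infty &&\text{if }\ 43\,\kappa^{-1/4}\le\rho<1 .
\end{aligned} \tag{4}
$$

A constant factor in $\rho$ therefore separates a square-root bound from the absence of any bound. The transition occurs where the convergence ratio of Newton's method itself tends to zero with $1/\kappa$.

The sign test of [1] has since appeared in the orthant-wise quasi-Newton method of Andrew and Gao [2] and in the cautious optimizers of Liang, Chen, Liu and Liu [3]. Gong and Ye [4] prove convergence for a modification of the former. The theory in [3] gives convergence in continuous time and one-step comparisons. We know of no earlier lower bound for (2) that covers all step matrices.

The closest lower bounds we know are those of Yudin and Gasnikov [5], for methods which move in the span of the Jacobian rows seen so far. Their nondegenerate hard instance has one equation, and it is hard for the Gauss–Newton method too. For a nonsingular square system the span condition is no restriction, and our bounds measure the cost of the sign test alone. Conditions like (3) are used in [6] to prove global convergence of Newton-type methods. The exponent $1/4$ also occurs in a sufficient condition for acceleration under relative gradient errors (see the discussion in [7]), but in our setting all derivatives are exact.

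Three ideas are borrowed. Revealing one coordinate per step is the classical chain argument [8,9], used for nonconvex functions in [10]. Prescribing a derivative by a perturbation of very small amplitude is in the spirit of Nash [11]. Theorem 2 uses Kashin's subspaces [12].

Section II contains the two constructions. The first proves the second line of (4) with $n=6$. The second dispenses with the descent requirement in high dimension. Section III proves the first line of (4) and locates the threshold for exact runs.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We write $\mathbf 1$ for a vector of ones and $\mathbf 1_j$ for the $j$th unit vector. For a set of indices $E$, the vector $v_E$ agrees with $v$ on $E$ and vanishes elsewhere.

## II. LOWER BOUNDS FOR THE ITERATION

### II.1 Preliminary Results

We first quote two known results.

**Lemma 1** (Kashin [12])

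There is an absolute constant $c\in(0,1]$ such that, for every $d$, the inequality $\|v\|_1\ge c\sqrt{2d}\,\|v\|$ holds on some $d$-dimensional subspace of $R^{2d}$.

**Lemma 2** (Wielandt's inequality [13])

If $\operatorname{cond}(A^TA)\le\kappa$ and $v^Tv'=0$, then
$$|(Av)^T(Av')|\le\frac{\kappa-1}{\kappa+1}\,\|Av\|\,\|Av'\|.$$

The next lemma collects the elementary consequences of (3).

**Lemma 3**

Let $f\in\mathcal F_n(\kappa,\rho)$. Then (1) has a unique solution $x^*$. For all $x,\bar x,v$ and $\tau\ge0$, with $\xi\triangleq x-x^*$ and with $f,e,g,p$ evaluated at $x$ unless indicated otherwise,

$$\|A\xi\|\le\frac{\|f\|}{1-\rho},\qquad \|Ap\|\le\frac{\|f\|}{1-\rho},\qquad \|A(\xi+p)\|\le\frac{2\rho\,\|f\|}{(1-\rho)^2}, \tag{5}$$

$$\big\|f\big(x-J^{-1}(\bar x)f(x)\big)\big\|\le\frac{2\rho}{1-\rho}\|f\|, \tag{6}$$

$$e(x+\tau v)\le e+2\tau g^Tv+4\rho\tau\|Av\|\sqrt e+(1+\rho)^2\tau^2\|Av\|^2 . \tag{7}$$

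*Proof:* Integrating (3) along a segment gives $\|f(x+v)-f(x)-Av\|\le\rho\|Av\|$. Hence $x\mapsto x-A^{-1}f(x)$ is a contraction in the norm $\|A\cdot\|$, and $x^*$ exists and is unique. We also have

$$\|J(\bar x)v\|\ge(1-\rho)\|Av\|,\qquad \|f(x+v)-f(x)-J(\bar x)v\|\le2\rho\|Av\| .$$

These inequalities give (6) and the first two parts of (5). The third part follows from $J(x)(\xi+p)=J(x)\xi-f(x)$. For (7), expand $\|f+\Delta\|^2$ with $\Delta=f(x+\tau v)-f(x)$, and use $\|\Delta\|\le(1+\rho)\tau\|Av\|$ and $\|\Delta-\tau J(x)v\|\le2\rho\tau\|Av\|$.

Q.E.D.

### II.2 A Change of Variables

Both constructions divide the unknowns into two blocks, $x=(u,y)\in R^d\times R^D$. The sign test will keep $y$ fixed, although substantial progress is impossible unless $y$ moves.

Let $h\triangleq\mathbf 1/\sqrt D$ and $\Pi\triangleq I-hh^T$. Let $Q$ be a $D\times d$ matrix with orthonormal columns, and let $K\ge3$ and $1\le\gamma\le K/2$. Define

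$$Ax=z=(t,s,w)\triangleq\big(\gamma h^Ty,\ K(u-Q^Ty),\ \Pi y\big). \tag{8}$$

Here $w$ lies in the orthogonal complement $h^\perp$, and we identify $R\times R^d\times h^\perp$ isometrically with $R^{d+D}$. We shall take $f(x)=\Phi(Ax)$, so that $JA^{-1}=\Phi'$.

**Lemma 4**

The matrix (8) satisfies $\operatorname{cond}(A^TA)\le5K^2$. If $P=(P_t,P_s,P_w)$ solves $\Phi'P=-\Phi$, and $(G_t,G_s,G_w)\triangleq\Phi'^T\Phi$, then

$$p_y=P_th/\gamma+P_w,\qquad p_u=Q^Tp_y+P_s/K, \tag{9}$$

$$g_y=\gamma G_th-KQG_s+G_w,\qquad g_u=KG_s. \tag{10}$$

*Proof:* We have $\|Ax\|^2\le(\gamma^2+2K^2)\|x\|^2\le\frac94K^2\|x\|^2$. Conversely, $\|y\|^2+\|s\|^2\le\|Ax\|^2$ and $\|u\|\le\|y\|+\|s\|/K$. Hence $\|x\|^2\le(2+K^{-2})\|Ax\|^2$, and the first assertion follows. Equations (9) and (10) say that $Ap=P$ and $g=A^T\Phi'^T\Phi$.

Q.E.D.

By a *cutoff* we mean a $C^\infty$ function $\chi:R\to R$ with $\chi(t)=t$ near zero and $|\chi'|\le1$. In particular $|\chi(t)|\le|t|$. There are cutoffs for which $\sup|\chi|$ is as small as we please.

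### II.3 Descending Runs, $n=6$

We need a function of three variables whose positive set lies well inside the positive orthant. We also need a smooth choice of ascent directions which never uses all three coordinates at once. Write $\sigma\triangleq s_1+s_2+s_3$.

**Lemma 5**

For all $\alpha,\lambda>0$ there are $C^\infty$ maps $\psi:R^3\to R$ and $\theta:R^3\to R^3$ such that

(i) $\|\nabla\psi\|\le138\alpha$ everywhere, and $\alpha\lambda/4\le\psi(\lambda\mathbf 1/3)\le\alpha\lambda$;

(ii) the components of $\theta$ are nonnegative and sum to one, and at most two of them are nonzero at any point;

(iii) $\theta_j(s)>0$ implies $\partial_j\psi(s)\ge\alpha$;

(iv) $\psi(s)>0$ implies $s_j\ge\sigma/96>0$ for $j=1,2,3$.

*Proof:* For $k\ge0$ put $\sigma_k=2^k\lambda$ and $j(k)=1+(k\bmod3)$. Choose $C^\infty$ functions $\ell_1,\ell_2,\ell_3$ of $\sigma$, with $0\le\ell_j'\le1$, as follows. Each equals $\lambda/6$ for $\sigma\le\lambda$. On $[\sigma_k,\frac32\sigma_k]$ the function $\ell_{j(k)}$ increases by $\sigma_k/3$ and the other two are constant. On $[\frac32\sigma_k,\sigma_{k+1}]$ all three are constant. Then

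$$\ell_j(\sigma)\ge\sigma/48\quad\text{for all }\sigma\text{ and }j. \tag{11}$$

This is clear for $\sigma\le8\lambda$. If $\sigma_k\le\sigma\le\sigma_{k+1}$ with $k\ge3$, then $\ell_j$ has already completed an increase of at least $\sigma_{k-3}/3=\sigma_{k+1}/48$.

Let $\theta$ depend only on $\sigma$. It equals $\mathbf 1_1$ for $\sigma\le\lambda$ and $\mathbf 1_{j(k)}$ on $[\sigma_k,\frac32\sigma_k]$. On $[\frac32\sigma_k,\sigma_{k+1}]$ it moves smoothly along the segment from $\mathbf 1_{j(k)}$ to $\mathbf 1_{j(k+1)}$. This gives (ii). Moreover, $\theta_i>0$ implies $\ell_j'=0$ for all $j\ne i$.

Define

$$M(s)\triangleq\frac{\lambda}{200}\log\Big(1+\sum_{j=1}^3\exp\frac{200(\ell_j(\sigma)-s_j)}{\lambda}\Big),\qquad \psi\triangleq\alpha(\sigma-96M).$$

Differentiation gives

$$\nabla\psi=\alpha\Big(\mathbf 1+96\sum_j\pi_j(\mathbf 1_j-\ell_j'\mathbf 1)\Big),\qquad\text{where }\pi_j\ge0,\quad \sum_j\pi_j\le1.$$

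Since $\|\mathbf 1_j-\ell_j'\mathbf 1\|\le\sqrt2$, we have $\|\nabla\psi\|\le(\sqrt3+96\sqrt2)\alpha\le138\alpha$. At $s=\lambda\mathbf 1/3$ the exponents are negative, so $0<96M\le0.48\lambda\log4<3\lambda/4$. This proves (i).

If $\theta_i>0$, then $\partial_i\psi=\alpha(1+96\pi_i(1-\ell_i'))\ge\alpha$, which is (iii). Finally, $M>0$ and $M\ge\ell_j(\sigma)-s_j$. Thus $\psi>0$ implies $\sigma>0$ and $s_j\ge\ell_j(\sigma)-\sigma/96$, and (iv) follows from (11).

Q.E.D.

**Theorem 1**

Let $43\kappa^{-1/4}\le\rho<1$. For every integer $N\ge1$ and every $\varepsilon\in(0,1)$ there are a $C^\infty$ map $f\in\mathcal F_6(\kappa,\rho)$ and a nonempty open set $U\subset R^6$ such that every descending run with $x^0\in U$ satisfies

$$e(x^N)\ge(1-\varepsilon)\,e(x^0)>0 .$$

*Proof:* In (8) take $d=D=3$, $Q=I$ and

$$\gamma=3/\rho,\qquad K=800/\rho^2 .$$

Then $5K^2\le(43/\rho)^4\le\kappa$. Put $\alpha=\rho/400$. Choose $0<r\le\min\{\rho/100,\varepsilon/8\}$ so small that

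$$\frac2\rho(1-2r)-\frac{\sqrt3}\rho\big((1+2r)^2+r^2\big)-Kr>0 . \tag{12}$$

Next choose $0<\lambda\le\alpha/2$ with $4\cdot96^N\lambda\le r$. Take $\psi$ and $\theta$ from Lemma 5. By part (i), $|\psi(s)|\le\lambda+\|s\|$. Put $q(s)\triangleq\sqrt3\,\Pi\theta(s)/\gamma$, so that

$$\|q\|\le\sqrt2/\gamma,\qquad h/\gamma+q=\sqrt3\,\theta/\gamma . \tag{13}$$

*The system.* Let $\beta(z)\in[0,1]$ be a $C^\infty$ function equal to one for $\|z\|\le r$ and to zero for $\|z\|\ge2r$. Define

$$a(z)\triangleq\beta(z)\big(\psi(s),\ s,\ w+(1-t)q(s)\big),$$

$$\Phi(z)\triangleq\big(t-1+\psi(s),\ s,\ w\big)-\chi(t)a(z).$$

The map $a$ is smooth and has compact support, and

$$\|a\|\le5r+(1+2r)\sqrt2/\gamma\le0.54\rho .$$

Choose the cutoff $\chi$ so that $\sup|\chi|\cdot\sup\|a'\|\le\rho/10$. Then

$$\|\Phi'-I\|\le138\alpha+0.54\rho+0.1\rho\le\rho .$$

Hence $f=\Phi\circ A$ belongs to $\mathcal F_6(\kappa,\rho)$. The first component of $\Phi$ shows that, for all $x$,

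$$\|f(x)\|\ge1-\psi(s)-2|t| . \tag{14}$$

*The active coordinates.* Suppose that $\|s\|\le r/2$ and $\|y\|<\eta$. If $\eta$ is small enough, then $\|z\|<r$, and $\beta=1$ and $\chi(t)=t$ in a neighborhood of $z$. In that neighborhood

$$\Phi=(1-t)\big(\psi(s)-1,\ s,\ w-tq(s)\big). \tag{15}$$

Both $s$ and $w-tq(s)$ are constant along the direction $(1,0,q(s))$. Therefore $P=(1-t)(1,0,q(s))$, and (9) and (13) give

$$p_u=p_y=(1-t)\sqrt3\,\theta(s)/\gamma . \tag{16}$$

At $y=0$, equation (15) gives $G_t=-e$, $G_s=s-(1-\psi)\nabla\psi$ and $G_w=0$, where $e=(1-\psi)^2+\|s\|^2$. By (10),

$$g_{y,j}=K(1-\psi)\,\partial_j\psi-\gamma e/\sqrt3-Ks_j .$$

Since $K\alpha=2/\rho$ and $|\psi|\le2r$, inequality (12) shows that this is positive on the compact set $\{s:\|s\|\le r/2,\ \partial_j\psi(s)\ge\alpha\}$. After decreasing $\eta$, we have $g_{y,j}>0$ on this set for all $\|y\|<\eta$ and all $j$.

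By (16) and Lemma 5(iii), either $p_{y,j}=0$ or both $p_{y,j}$ and $g_{y,j}$ are positive. Together with Lemma 5(ii), this proves:

(A) *If $\|s\|\le r/2$ and $\|y\|<\eta$, then no coordinate of $y$ is active, and at most two coordinates of $u$ are active.*

*The runs.* Let

$$U\triangleq\{x:\ \|y\|<\eta,\ \ \sigma<2\lambda,\ \ \|f(x)\|<1-2|t|\}.$$

This set is open. It contains the point with $y=0$ and $s=\lambda\mathbf 1/3$, where $e\le1-\alpha\lambda/4+\lambda^2/3<1$.

Consider a descending run from $U$, and write $\sigma^k$ for the value of $\sigma$ at $x^k$. We show by induction that, for $k\le N$,

$$y^k=y^0,\qquad \psi(s^k)>0,\qquad \sigma^k\le2\cdot96^k\lambda . \tag{17}$$

Whenever $y^k=y^0$, the value of $t$ is unchanged, so descent and (14) imply $\psi(s^k)>0$. In particular (17) holds for $k=0$.

Suppose that (17) holds for some $k<N$. By Lemma 5(iv), the components of $s^k$ are positive, so $\|s^k\|\le\sigma^k\le r/2$. By (A), the next step leaves $y$ and some $u_j$ unchanged. It therefore leaves $s_j$ unchanged, and $\psi(s^{k+1})>0$. Lemma 5(iv) now gives

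$$\sigma^{k+1}\le96\,s_j^{k+1}=96\,s_j^k\le96\,\sigma^k .$$

This completes the induction.

At $k=N$ we have $\|s^N\|\le r/2$ and $|t|<r$, so (14) gives $\|f(x^N)\|\ge1-4r$. Since $e(x^0)<1$ and $(1-4r)^2\ge1-\varepsilon$, the theorem follows.

Q.E.D.

The construction explains the exponent. Turning the Newton direction as in (16) changes $\Phi'$ by an amount of order $1/\gamma$, so we need $\gamma\gtrsim1/\rho$. Reversing the sign of $g_{y,j}$ requires $K\rho\gtrsim\gamma$. Hence $\sqrt\kappa\asymp K\gtrsim\rho^{-2}$.

### II.4 Arbitrary Runs, $n=5N$

The preceding proof used descent to confine the iterates. We now remove this requirement at the cost of a larger dimension. The block $y$ must then remain inactive however large the moved coordinates of $u$ become.

**Lemma 6**

For all $d\ge1$ and $\alpha,\delta\in(0,1)$ there is a $C^\infty$ function $\psi:R^d\to R$, with bounded second derivatives and $\psi(0)=0$, such that

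(i) $|\psi|\le\delta$, $\ \|\nabla\psi\|\le3\alpha/2$ and $|s^T\nabla\psi|\le\delta\|\nabla\psi\|$ everywhere;

(ii) $s_d=0$ implies $\|\nabla\psi(s)\|\ge\alpha/2$;

(iii) $s_j=0$ implies $\partial_i\psi(s)=0$ for all $i>j$.

*Proof:* Take a $C^\infty$ function $\omega:R\to[0,\pi/2]$ with $\omega(0)=0$, $|\omega'|\le2$ and $\omega(\tau)=\pi/2$ for $|\tau|\ge1$. Put $\Omega(\tau)=\int_0^\tau\cos\omega$, so that $|\Omega|\le1$. Write

$$\delta_j=5^{-j}\delta,\qquad \omega_j=\omega(s_j/\delta_j),\qquad B_j=\prod_{i\le j}\sin\omega_i,\qquad B_0=1 .$$

Define

$$\psi(s)\triangleq\alpha\sum_{j=1}^d\delta_j\,\Omega(s_j/\delta_j)\,B_{j-1}.$$

Then $\psi(0)=0$, $|\psi|\le\delta$, and the derivatives of each order are bounded. Differentiation gives

$$\partial_i\psi=\alpha B_{i-1}\cos\omega_i\,(1+\vartheta_i),$$

where

$$\vartheta_i=\omega'(s_i/\delta_i)\sum_{j>i}\frac{\delta_j}{\delta_i}\,\Omega(s_j/\delta_j)\prod_{i<l<j}\sin\omega_l,\qquad |\vartheta_i|\le\tfrac12 .$$

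The sum $\sum_iB_{i-1}^2\cos^2\omega_i$ telescopes to $1-B_d^2$. Also, $s_j=0$ implies $B_i=0$ for $i\ge j$. These facts give (ii), (iii) and the bound on $\|\nabla\psi\|$. Finally, $\partial_i\psi=0$ unless $|s_i|<\delta_i$, which gives the last part of (i).

Q.E.D.

**Theorem 2**

Let $c$ be the constant of Lemma 1, and let $(102/c)\,\kappa^{-1/4}\le\rho<1$. For every integer $N\ge1$ and every $\varepsilon\in(0,1)$ there is a $C^\infty$ map $f\in\mathcal F_{5N}(\kappa,\rho)$ such that every run from $x^0=0$, descending or not, satisfies

$$e(x^k)\ge(1-\varepsilon)\,e(x^0)>0,\qquad k=0,1,\ldots,N .$$

*Proof:* Take $d=N$ and $D=4d$. Let the columns of $Q_0$ be an orthonormal basis of the subspace in Lemma 1, and put

$$Q\triangleq\frac1{\sqrt2}\begin{bmatrix}Q_0\\-Q_0\end{bmatrix}.$$

Every vector $Y$ in the range of $Q$ has component sum zero and satisfies $\|Y\|_1\ge c\sqrt D\|Y\|$. Therefore

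$$\sum_i\max\{Y_i,0\}\ge\tfrac12c\sqrt D\,\|Y\| . \tag{18}$$

Set

$$\alpha=\frac\rho6,\qquad \gamma=\frac{16}{c\rho},\qquad K=\frac{48\gamma}{c\alpha}=\frac{4608}{c^2\rho^2}.$$

Then $5K^2\le(102/(c\rho))^4\le\kappa$. Take $\psi$ from Lemma 6 with $\delta=\min\{\alpha/8,\varepsilon/2\}$, and put

$$\Gamma(s)\triangleq s-(1-\psi(s))\nabla\psi(s).$$

If $s_d=0$, taking the inner product with $-\nabla\psi/\|\nabla\psi\|$ gives

$$\|\Gamma(s)\|\ge(1-\delta)\alpha/2-\delta\ge\alpha/4 .$$

Hence the vector

$$Y(s)\triangleq-KQ\,\Gamma(s_1,\ldots,s_{d-1},0)$$

satisfies $\|Y\|\ge12\gamma/c$ for every $s$.

*The system.* Choose a $C^\infty$ function $\varphi\ge0$ with bounded derivative, vanishing for $\tau\le2\gamma/\sqrt D$, such that

$$\max\{\tau,0\}-3\gamma/\sqrt D\le\varphi(\tau)\le\max\{\tau,0\}.$$

Define $v(s)$ by $v_i=\varphi(Y_i)$. Then $\|v\|\le\|Y\|$, and by (18),

$$h^Tv\ge\tfrac12c\|Y\|-3\gamma\ge\tfrac14c\|Y\|\ge3\gamma .$$

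Put $q\triangleq\Pi v/(\gamma h^Tv)$. Then

$$\|q\|\le\frac4{c\gamma}=\frac\rho4,\qquad \frac h\gamma+q=\frac v{\gamma h^Tv}. \tag{19}$$

The derivative of $q$ is bounded on $R^d$, because $v'$, $\|v\|/h^Tv$ and $1/h^Tv$ are bounded. Choose a cutoff with $\sup|\chi|\cdot\sup\|q'\|\le\rho/2$, and define

$$\Phi(z)\triangleq\big(t-1+\psi(s),\ s,\ w-\chi(t)q(s)\big).$$

Then $\|\Phi'-I\|\le\rho/4+\rho/4+\rho/2$. Hence $f=\Phi\circ A$ belongs to $\mathcal F_{5N}(\kappa,\rho)$.

*The active coordinates.* Let $y=0$ and $s_d=0$. Then $\Phi=(\psi-1,s,0)$, and the Newton equation has the solution

$$P_s=-s,\qquad P_t=1-\psi+s^T\nabla\psi>0,\qquad P_w=P_tq .$$

Also $(G_t,G_s,G_w)=(\psi-1,\Gamma,0)$. By (9), (10) and (19),

$$p_y=\frac{P_t}{\gamma h^Tv}\,v,\qquad g_y=Y-\gamma(1-\psi)h,\qquad g_u=K\Gamma .$$

If $p_{y,i}\ne0$, then $p_{y,i}>0$ and $Y_i>2\gamma/\sqrt D$, so that $g_{y,i}>0$. Thus no coordinate of $y$ is active.

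*The runs.* We claim that, for $k\le N$, we have $y^k=0$ and $u_j^k=0$ for all $j>k$. This holds for $k=0$. Suppose it holds for some $k<N$. Then $s^k=Ku^k$ and $s^k_d=0$, so $y$ does not move. By Lemma 6(iii), $g_{u,j}=0$ for $j\ge k+2$, so these coordinates do not move either. This proves the claim.

It follows that $\|f(x^k)\|\ge1-\delta$ for $k\le N$, while $\|f(0)\|=1$.

Q.E.D.

## III. CHOICES OF THE STEP MATRIX

### III.1 The Best Choice

We now show that the exponent $1/4$ in Section II cannot be improved. The idea is to move to a point at which each coordinate just used remains active, unless it is already as accurate as the Newton prediction for it. A coordinate then carries little error when it leaves the active set. This limits the total size of the components which enter the active set later.

**Theorem 3**

Let $\rho\le\kappa^{-1/4}/10$ and $f\in\mathcal F_n(\kappa,\rho)$. From every $x^0$ there is a descending run such that

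$$e(x^k)\le\frac94\Big(1-\frac1{3\sqrt\kappa}\Big)^{k-1}e(x^0),\qquad k\ge1 .$$

In particular, $T(\kappa,\rho)\le7\sqrt\kappa$.

*Proof:* Multiplying $f$ and $A$ by a positive constant does not change the runs. We may therefore assume $\|v\|\le\|Av\|\le\sqrt\kappa\|v\|$ for all $v$. Put $\xi=x-x^*$ and $\zeta=\xi+p$. Since $\rho\le1/10$, (5) gives

$$\|\xi\|^2\le1.25\,e,\qquad \|p\|^2\le1.25\,e,\qquad \|\zeta\|^2\le6.1\rho^2e . \tag{20}$$

*The run.* Write $e_k=e(x^k)$ and $\mathcal I_k=\mathcal I(x^k)$. Let $X_k$ be the affine space of points which agree with $x^k$ outside $\mathcal I_k$. If $e_k>0$, choose $x^{k+1}$ to minimize

$$e(x)-\mu_k\|x-x^*\|^2\quad\text{over }X_k,\qquad\text{where }0<\mu_k\le10^{-3}/\sqrt\kappa .$$

By (20), a minimizer exists and satisfies

$$(1-1.25\mu_k)\,e_{k+1}\le\min_{X_k}e . \tag{21}$$

The gradient of $e$ along $X_k$ is nonzero at $x^k$, so the right side is less than $e_k$. We take $\mu_k$ small enough that $e_{k+1}<e_k$. The optimality condition is

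$$g_i(x^{k+1})=\mu_k\,(x^{k+1}_i-x^*_i),\qquad i\in\mathcal I_k . \tag{22}$$

Define

$$W_k\triangleq\sum_{i\notin\mathcal I_k}(x_i^k-x_i^*)^2 .$$

These coordinates do not move in step $k$, so $W_k\le1.25\,e_{k+1}$.

*The entering coordinates.* Suppose $e_{k+1}>0$, and evaluate $e,g,p,\xi,\zeta$ at $x=x^{k+1}$. Let $E=\mathcal I_{k+1}\setminus\mathcal I_k$ and $L=\mathcal I_k\setminus\mathcal I_{k+1}$. Then

$$W_{k+1}=W_k-\|\xi_E\|^2+\|\xi_L\|^2 .$$

For $i\in L$ we have $p_ig_i\ge0$. By (22), $p_i\xi_i\ge0$, and hence $|\xi_i|\le|\zeta_i|$. Since $E$ and $L$ are disjoint,

$$\|p_E\|^2\le2\|\xi_E\|^2+2\|\zeta_E\|^2\le2(W_k-W_{k+1})+2\|\zeta\|^2 . \tag{23}$$

Next consider the identity $-\sum_ip_ig_i=e$. The indices outside $\mathcal I_k\cup E$ are inactive and contribute at most zero. By (20) and (22), those in $\mathcal I_k$ contribute at most $1.25\mu_ke$. Therefore

$$-g^Tp_E\ge0.99\,e . \tag{24}$$

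*The decrease.* Put $\tau=1/(2\sqrt\kappa)$ and $b=\|Ap_E\|$. The point $x+\tau p_E$ belongs to $X_{k+1}$. By (7), (24) and the inequality $4\rho\tau b\sqrt e\le0.79\tau^2b^2+5.1\rho^2e$,

$$e(x+\tau p_E)\le(1-1.98\tau+5.1\rho^2)\,e+2\tau^2b^2 .$$

By (20) and (23),

$$2\tau^2b^2\le\tfrac12\|p_E\|^2\le W_k-W_{k+1}+6.1\rho^2e .$$

We have $11.2\rho^2\le0.112/\sqrt\kappa$. Applying (21) at step $k+1$, and using $e_{k+2}\le e_{k+1}$, we obtain

$$e_{k+2}+W_{k+1}\le e_{k+1}+W_k-\frac{0.86}{\sqrt\kappa}\,e_{k+1}.$$

Let $V_k\triangleq e_{k+1}+W_k$. Since $e_{k+1}\le V_k\le\frac94e_{k+1}$, it follows that

$$V_{k+1}\le\Big(1-\frac1{3\sqrt\kappa}\Big)V_k,\qquad V_0\le\tfrac94e_0 .$$

This proves the estimate. The error is halved once $k\ge1+3\sqrt\kappa\log4.5$, and the least such integer is at most $7\sqrt\kappa$.

Q.E.D.

### III.2 Linear Systems

The order $\sqrt\kappa$ is necessary even when $\rho=0$. This follows from the classical chain example [8,9], which we include to complete the proof of (4).

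**Lemma 7**

For all $\kappa>1$ and $0\le\rho<1$, we have $T(\kappa,\rho)\ge(\sqrt\kappa-1)/6$.

*Proof:* Let $\nu=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and

$$f_i(x)=x_i-\nu x_{i+1}-\nu^{i-1},\qquad i=1,\ldots,n,$$

where $x_{n+1}=0$. The singular values of the Jacobian lie in $[1-\nu,1+\nu]$, so $f\in\mathcal F_n(\kappa,0)$.

If $x_i=0$ for $i>k$, then $f_i=-\nu^{i-1}$ for $i>k$, and $g_i=f_i-\nu f_{i-1}=0$ for $i\ge k+2$. By induction, every run from zero has $x^k_i=0$ for $i>k$. Hence

$$e(x^k)\ge(\nu^{2k}-\nu^{2n})\,e(0).$$

If $k<(\sqrt\kappa-1)/6$, then $\nu^{2k}\ge\exp(-4k/(\sqrt\kappa-1))>1/2$. It remains to take $n$ large.

Q.E.D.

### III.3 The Minimizing Choice

The run in Theorem 3 stops slightly short of minimizing $e$ on $X_k$. This difference matters: an exact minimizer makes every coordinate just used inactive, and the tolerable nonlinearity is then much smaller.

**Theorem 4**

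Put $b\triangleq(\kappa+1)/(2\sqrt\kappa)$.

1. If $\rho<(\sqrt\kappa+1+1/\sqrt\kappa)^{-1}$ and $f\in\mathcal F_n(\kappa,\rho)$, then every exact run satisfies
$$e(x^{k+1})\le\Big[1-\Big(\frac{1-\rho-2\rho b}{(1+\rho)b}\Big)^2\Big]e(x^k),$$
and the factor in brackets is less than one.

2. If $1/\sqrt\kappa<\rho<1$, then for every $N\ge1$ and $\varepsilon\in(0,1)$ there are a $C^\infty$ map $f\in\mathcal F_2(\kappa,\rho)$ and a point $x^0$ from which every exact run satisfies $e(x^N)\ge(1-\varepsilon)e(x^0)>0$.

*Proof:* For part 1, let $v=p_{\mathcal I(x)}$. Then $-g^Tv\ge e$. The vectors $v$ and $p-v$ are orthogonal, so Lemma 2 gives

$$\|Ap\|^2\ge\Big(1-\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\Big)\|Av\|^2=\|Av\|^2/b^2 .$$

By (5), $\|Av\|\le\bar b\sqrt e$, where $\bar b=b/(1-\rho)$. Inequality (7) becomes

$$e(x+\tau v)\le\big[1-2\tau(1-2\rho\bar b)+(1+\rho)^2\tau^2\bar b^2\big]e .$$

The hypothesis says that $2\rho\bar b<1$. Minimizing over $\tau\ge0$ proves part 1.

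For part 2, put $K=\sqrt\kappa$, $t=x_1+x_2$ and $s=K(x_1-x_2)$. For $\delta>0$, define

$$F\triangleq1-t+\rho\sqrt{s^2+\delta^2},\qquad f\triangleq(-F,\ s).$$

Then (3) holds with $Ax=(t,s)$.

Consider a line on which one coordinate $x_j$ is fixed, with $|x_j|<1/2$. On this line $t=2x_j\pm s/K$. Since $\rho K>1$, we have $F\ge1-2|x_j|>0$ along the whole line. At a minimizer of $e$ on the line,

$$\pm Ks\Big(1+\frac{\rho F}{\sqrt{s^2+\delta^2}}\Big)=F .$$

Hence $K\rho|s|<\sqrt{s^2+\delta^2}$, which implies

$$|x_1-x_2|\le\Delta\triangleq\frac{\delta}{K\sqrt{K^2\rho^2-1}} .$$

Let $x^0$ minimize $e$ on the line $x_2=0$, and take $\delta$ so small that $(N+1)\Delta<1/2$. At a minimizer on a coordinate line one component of $g$ vanishes, so only the other coordinate can be active. Every step of an exact run is therefore a minimization on a coordinate line. By induction,

$$\max_i|x_i^k|\le(k+1)\Delta\qquad\text{for }k\le N .$$

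As $\delta\to0$, both $e(x^0)$ and $e(x^N)$ tend to one, uniformly over these runs.

Q.E.D.

The zigzag in part 2 is the familiar behavior of coordinate minimization in a sharp valley. The two parts together show that the threshold for exact runs is $\kappa^{-1/2}(1+O(\kappa^{-1/2}))$.

## IV. CONCLUDING REMARKS

We have determined, up to absolute constants, how much relative variation of the Jacobian the sign-tested iteration can tolerate with the best choice of step matrices. The answer is $\kappa^{-1/4}$. Below this level the optimal worst-case number of steps is of order $\sqrt\kappa$. Above it there is no bound for descending runs in six unknowns, and no bound independent of the dimension for arbitrary runs. On the same systems, for small $\rho$, the iteration without the sign test converges rapidly by (6), even if only one Jacobian is ever computed.

The constructions carry over to the nonsquare setting of [1]. Appending equations $0=0$, or unknowns which occur in no equation, leaves the runs unchanged. They also carry over to any weight $R$ fixed in advance, provided descent is measured by $f^TRf$: one replaces $f$ by $R^{-1/2}f$.

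Two restrictions should be noted. First, the systems in Theorems 1, 2 and 4(2) depend on $N$, and their second derivatives are not bounded uniformly in $N$. They exclude iteration bounds in terms of $\kappa$ and $\rho$, but not convergence on an individual system or bounds which also involve second derivatives, such as those assumed in [1, Theorem 4].

Second, Theorem 3 is an existence result, whose purpose is to show that the lower bounds are sharp. Its steps use $x^*$, and its step factors may be negative, as [1, (66)–(69)] permits. If the factors are required to be nonnegative, Theorems 1 and 2 remain valid, as does the one-step estimate in the proof of Theorem 4(1). The threshold for that variant thus lies between the orders $\kappa^{-1/2}$ and $\kappa^{-1/4}$, and we have not determined it.
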